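# Dynamic Collective Choice with Indefinite Coupling: A Tight Quasi-Polynomial Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic collective choice model of Salhab, Le Ny and Malhamé, many linear agents cooperate to select destinations while coupled through their mean state. The mean field solution of that model assumes that a coupling matrix $L$ is positive semidefinite. We determine how hard it is to compute the limiting optimal cost per agent when $L$ is indefinite. Fix the dimensions, the number of destinations, the horizon, the coupling and a bound on the data. Accuracy $\epsilon$ can then be reached in time $\exp(O(\log^2(1/\epsilon)/\log\log(1/\epsilon)))$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for every indefinite $L$, already with two destinations and fully actuated agents that start at one point. If $L$ also has two positive eigenvalues, the lower bound holds for single integrators whose parameters differ arbitrarily little.

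## I. Introduction

A planner who sends a swarm of robots to several sites must decide where each robot goes and how it gets there. These decisions are linked when the robots' costs depend on the motion of the group. Salhab, Le Ny and Malhamé [1] model this situation with $N$ linear agents, $l$ destinations and a running penalty on $x_i-Z\bar x$, where $\bar x$ is the mean state. They obtain an exact social optimum from $l^N$ Linear Quadratic Regulator (LQR) problems. Following the mean field approach of [2], they then replace this enumeration by a fixed point problem that does not involve $N$. Its solution gives asymptotically optimal strategies and the limiting cost [1, Theorems 6 and 9], provided that
$$L=Z^TZ-Z-Z^T$$
is positive semidefinite.

This condition makes the interaction convex. The Frank–Wolfe method of [3] then reaches accuracy $\epsilon$ in the large population limit after $O(1/\epsilon)$ rounds of single-agent problems. The condition fails in simple situations, however. For aerial robots that are pushed away from the mean horizontally and keep a common altitude, $Z=\operatorname{diag}(-1,-1,1)$ gives $L=\operatorname{diag}(3,3,-1)$. One may hope that the limit problem is still easy, since the state space is small and the integrality of the choices disappears as $N\to\infty$.

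We show that under ETH it is not, and we find its complexity. Put
$$\Lambda(\epsilon)=\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}.$$
For a fixed model with bounded data, the limiting cost can be computed within $\epsilon$ in time $\exp(O(\Lambda(\epsilon)))$ times a polynomial in the input length (Theorem 2). Our main result is a matching lower bound for deterministic algorithms, under ETH, for every indefinite $L$, two destinations and fully actuated agents (Theorem 8). Thus no extension of [1] to such a coupling can be computed in time polynomial in $1/\epsilon$. When $L$ has two positive eigenvalues, as in the example, the hard populations consist of nearly identical single integrators. When it has only one, our construction uses weak actuators.

At accuracy $k^{-\Theta(k)}$, the mean path carries $\Theta(k)$ numbers of $\Theta(k\log k)$ bits each, and a tight reduction must use a constant fraction of these bits. We use the positive part of $L$ to impose linear equations on the fractions of agents choosing each destination. The negative part supplies a concave quadratic form, which is very badly conditioned. Gauss quadrature turns this form into a sum of squares. The key step is to impose the resulting dense change of variables with only $O(k)$ moment conditions.

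The closest work on collective choice is [4]. It treats a congestion model with identical dynamics, and replaces the enumeration by a number of optimal transport problems that is polynomial in $N$ for fixed $l$. Equilibria of finite-state mean field games are PPAD-hard to compute when the state space is part of the input [5]. Quadratic programs with a fixed number of negative eigenvalues can be approximated in time polynomial in $1/\epsilon$ [6], but here a negative eigenvalue of $L$ acts at every instant.

Our static starting point, Lemma 3, is a variant of recent hardness results for norm maximization over zonotopes [7], [8], and we claim no novelty for it. The dimension grows in those results, whereas our state dimension and horizon are fixed. Grouping vertices into blocks is a standard device [9], and ETH has been used before to prove quasi-polynomial bounds, for instance in [10]. The function $\Lambda$ is the classical metric entropy rate for entire functions [11]. Our algorithm combines that approximation with dynamic programming on rounded states, as in [12].

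Section II formulates the computational problem and Section III gives the algorithm. Section IV proves the lower bound, and Section V concludes.

## II. Mathematical Model

As in [1], agent $i$ has dynamics $\dot x_i=A_ix_i+B_iu_i$ with $x_i(0)=x_i^0\in\mathbb R^n$ and $u_i\in L_2([0,T],\mathbb R^m)$. With $\bar x=\frac1N\sum_ix_i$, the social cost per agent is
$$
\frac1N\sum_{i=1}^N\left[\int_0^T\Big(\frac q2|x_i-Z\bar x|^2+\frac{r_i}2|u_i|^2\Big)dt+\min_{1\le j\le l}\frac{M_{ij}}2|x_i(T)-p_j|^2\right].
$$
Expanding the square turns it into
$$
\frac1N\sum_{i=1}^N\left[\int_0^T\Big(\frac q2|x_i|^2+\frac{r_i}2|u_i|^2\Big)dt+\min_j\frac{M_{ij}}2|x_i(T)-p_j|^2\right]+\frac q2\int_0^T\bar x^TL\bar x\,dt. \tag{1}
$$
We call the bracket in (1) the *private cost* of agent $i$. Note that $L=(I-Z)^T(I-Z)-I\succeq-I$.

A *profile* assigns a destination to every agent. Fixing a profile gives a strictly convex LQR problem, whose value we call the cost of the profile. The social optimum is the least such cost.

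Throughout, $n,m,l$, the rational numbers $T,q>0$ and the rational matrix $Z$ are fixed. The input is a population $\mathcal P$, that is, a list of rational agent data and destinations with bit length $|\mathcal P|$, and an accuracy $\epsilon\le1/16$ whose inverse is an integer.

**Assumption 1.** For a fixed $\Gamma$, the quantities $\|A_i\|$, $\|B_i\|$, $|x_i^0|$, $|p_j|$, $r_i^{\pm1}$ and $M_{ij}^{\pm1}$ are at most $\Gamma$.

Positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the fixed quantities. We write $\|\cdot\|_2$ for the norm of $L_2([0,T])$. Let $V_R$ be the optimal cost per agent when each agent of $\mathcal P$ is replaced by $R$ copies.

**Lemma 1.** Under Assumption 1, the following hold uniformly in $N$.

1. For every profile, the optimal controls satisfy $|u_i^{(h)}(t)|\le C^{h+1}$ for all $h\ge0$ and $t\in[0,T]$.
2. The limit $V_\infty=\lim_RV_R$ exists, and $0\le V_R-V_\infty\le C/R$.
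3. Changing all data by at most $\delta$ changes the cost of each profile by at most $C\delta$.

*Proof.* Fix a profile $(j_i)$. Comparison with $u=0$ gives $\frac1N\sum_i\|u_i\|_2^2\le C$, hence $|\bar x|\le C$. The optimality conditions are
$$
u_i=-B_i^T\psi_i/r_i,\qquad \dot\psi_i=-A_i^T\psi_i-qx_i-qL\bar x,\qquad \psi_i(T)=M_{ij_i}(x_i(T)-p_{j_i}).
$$
They say that $u_i$ is the unique minimizer of the private cost with destination $j_i$ plus $q\int\bar x^TLx_i$, with $\bar x$ frozen. Comparing again with zero gives $\|u_i\|_2\le C$, so $x_i$ and $\psi_i$ are bounded. The vector $(x_i,\psi_i)_{i\le N}$ solves an autonomous linear system whose matrix has norm at most $C$ for the maximum norm. Repeated differentiation proves 1).

At an optimum with $R'$ copies, uniqueness shows that the copies of one agent use at most $l$ different controls. Round the fractions using them to multiples of $1/R$, preserving their sum. By (1), this gives $V_R\le V_{R'}+C/R$ for all $R,R'$, which implies 2). For 3), use the bounded optimal controls of each problem in the other. ∎

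The number $V_\infty$ is the asymptotic optimal social cost that we want to compute.

## III. Approximate Social Optimum

By Lemma 1, optimal trajectories are close to polynomials of low degree. This gives an algorithm for any coupling.

**Theorem 2.** Under Assumption 1, for every $Z$, one can compute $\epsilon$-optimal controls for $\mathcal P$, and the numbers $V_1$ and $V_\infty$ within $\epsilon$, in deterministic time $|\mathcal P|^{O(1)}\exp(O(\Lambda(\epsilon)))$.

*Proof.* It is enough to obtain error $O(\epsilon)$. By Lemma 1, $V_\infty$ is obtained by applying the algorithm for $V_1$ to $1/\epsilon$ copies of the population.

Let $\mathcal U$ consist of the controls $\sum_{h<k}a_ht^h/h!$ with $a_h\in\epsilon\mathbb Z^m$ and $|a_h|\le C^{h+1}$, where $C$ is as in Lemma 1. Their trajectories satisfy $|x_i^{(h)}(0)|\le C_1^{h+1}$ for a constant $C_1\ge C$. Choose
$$k=O\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)\quad\text{such that}\quad\sum_{h\ge k}C_1^{h+1}T^h/h!\le\epsilon.$$
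Then $|\mathcal U|\le\epsilon^{-O(k)}$, and every optimal control is uniformly within $O(\epsilon)$ of an element of $\mathcal U$.

For $u_i\in\mathcal U$, let $\mathsf t_i\in\mathbb Q^{nk}$ list the derivatives $x_i^{(h)}(0)$ for $h<k$. Let $\mathsf c_i\in\mathbb Q$ be the private cost evaluated on the corresponding Taylor polynomial. Up to $O(\epsilon)$, the cost (1) is $\frac1N\sum_i\mathsf c_i$ plus a quadratic function of $\frac1N\sum_i\mathsf t_i$. On the relevant set, this function is $O(1)$-Lipschitz for the maximum norm.

Place the agents at the leaves of a balanced binary tree with $n_0=1+\lceil\log_2N\rceil$ levels. A candidate at a node assigns controls to the agents below it. A leaf starts with all of $\mathcal U$, and an internal node with all pairs of candidates retained by its children. Partition $\mathbb R^{nk}$ into cubes of side $\epsilon/n_0$. Among the candidates whose average of the $\mathsf t_i$ lies in a given cube, retain one with the least $\sum_i\mathsf c_i$.

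By induction from the leaves, every assignment at level $j$ is matched by a retained candidate with no larger $\sum_i\mathsf c_i$ and with average within $j\epsilon/n_0$. The best candidate at the root is therefore $O(\epsilon)$-optimal. Each node examines at most $(n_0/\epsilon)^{O(k)}$ candidates. Since $n_0^j\le j!\,e^{n_0}$ for all $j$, this is at most $N^{O(1)}\epsilon^{-O(k)}$. All arithmetic is on rationals of bit length polynomial in $|\mathcal P|$ and $\log(1/\epsilon)$. ∎

## IV. Lower Bound for the Asymptotic Social Cost

**Assumption 2.** We have $m=n$ and $l=2$, and $L$ has both a positive and a negative eigenvalue.

We fix a rational nominal terminal weight $M>0$, on which constants may now depend, and reduce from graph 3-colorability. Let $k$ be the least integer such that the graph has at most $k^2\log_2k$ vertices. We may assume that $k$ is large. Put
$$K=2k+2,\qquad\rho=k^{-C_0k},$$
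where the large integer constant $C_0$ is chosen last.

We write $O^*(a)$ for a quantity bounded by $k^{Ck}a$, with $C$ independent of the graph, of $k$ and of $C_0$. A quantity is *moderate* if it is $O^*(1)$. A number or matrix is *well scaled* if both it and its inverse are moderate. For instance, a product of $O(k)$ numbers between $k^{-O(1)}$ and $k^{O(1)}$ is well scaled. When $O^*$ occurs in a hypothesis, the constants in the conclusion may depend on its constant.

### A. A Static Problem

Consider real variables $s^+_{ab},s^-_{ab}$ for $1\le a,b\le k$, and $y=(y_1,\dots,y_K)$, subject to
$$
2k\,y_a=\sum_b(s^+_{ab}+s^-_{ab}),\qquad 2k\,y_{k+b}=\sum_a(s^+_{ab}-s^-_{ab}). \tag{2}
$$
We denote a generic variable, including the $y_j$, by $s_\tau$.

**Lemma 3.** In time $k^{O(k)}$ one can either reject the graph as not 3-colorable or construct nonnegative convex functions $f_\tau$, with moderate Lipschitz constants on moderate intervals, such that
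$$F=\sum_\tau f_\tau(s_\tau)-(2k+1)|y|^2$$
does not depend on $y_{K-1},y_K$ and has the following properties. If the graph is 3-colorable, then $F=0$ at a moderate solution of (2). Otherwise $F\ge1/25$ at every solution of (2).

*Proof.* Add isolated vertices and split the graph into $k$ blocks of size $\lceil k\log_2k\rceil$. Number the color assignments of a block $0,\dots,D-1$. The number $D$ is moderate.

For $a\ne b$, let $X_{ab}$ be the set of integers $D\chi+\chi'$ such that assignments $\chi$ on block $a$ and $\chi'$ on block $b$ leave no monochromatic edge between the blocks. Let $X_{aa}$ consist of the integers $D\chi+\chi$ with $\chi$ proper on block $a$. Reject if any of these sets is empty. The graph is 3-colorable if and only if there are $\chi_a,\chi'_b\in\{0,\dots,D-1\}$ with $D\chi_a+\chi'_b\in X_{ab}$ for all $a,b$.

For a finite nonempty $X\subset\mathbb Z$, define $g_X(s)=(s-x)(x'-s)$ between consecutive points $x<x'$ of $X$, and $g_X(s)=\operatorname{dist}(s,X)$ outside its convex hull. Then $g_X\ge\frac12\operatorname{dist}(\cdot,X)$ and $g_X$ vanishes on $X$. The function $s^2+g_X(s)$ has nondecreasing slopes, so it is convex.

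Take $f_\tau(s)=s^2+g_X(s)$ with
- $X=X_{ab}$ for $s^+_{ab}$,
- $X=D\{0,\dots,D-1\}$ for $y_1,\dots,y_k$,
- $X=\{0,\dots,D-1\}$ for $y_{k+1},\dots,y_{2k}$.

Take $f_\tau(s)=s^2$ for $s^-_{ab}$, and $f_\tau(s)=(2k+1)s^2$ for $y_{K-1},y_K$. Under (2), expanding the squares gives
$$F=\sum_{a,b,\pm}\big(s^\pm_{ab}-(y_a\pm y_{k+b})\big)^2+\text{the sum of the terms }g_X.$$
A coloring gives $F=0$ at $y_a=D\chi_a$, $y_{k+b}=\chi_b$, $s^\pm_{ab}=y_a\pm y_{k+b}$.

Conversely, suppose $F<1/25$. Then $y_a$, $y_{k+b}$ and $s^+_{ab}$ are within $2/25$ of their sets, and $|s^+_{ab}-y_a-y_{k+b}|<1/5$. These errors sum to less than one. Rounding therefore gives $D\chi_a+\chi'_b\in X_{ab}$ for all $a,b$. ∎

### B. Networks of Moment Tests

The agents will be able to enforce constraints of the following kind.

**Definition 1.** A *test of order* $d$, where $1\le d\le k+1$, is a set of variables with real *positions* $\eta_\tau$ such that $|\eta_\tau|^d$ is moderate. Its moments are $\mathsf m_h=\sum_\tau s_\tau\eta_\tau^h$, with $0^0=1$. A *network* on a set of variables $\mathcal V$ consists of two partitions of $\mathcal V$ into tests, called side 1 and side 2, whose orders sum to $O(k)$. A vector $s\in\mathbb R^{\mathcal V}$ *passes* if $\mathsf m_h=0$ for $0\le h<2d$ in every test. Its *defect* $\Delta(s)$ is the largest $|\mathsf m_h|$ over all tests and $0\le h\le d$.

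The two ranges of $h$ differ because the cost will detect successive moments with gradually decreasing strength.

The negative direction of $L$ will produce a form of the following kind.

**Definition 2.** A *Cauchy form* on $\mathbb R^K$ is
$$G(z)=\int\Big(\sum_{a=1}^K\frac{\vartheta_az_a}{\xi+\alpha_a}\Big)^2d\nu(\xi).$$
Here the $\vartheta_a$ are well scaled, and the $\alpha_a\in[1/4,2]$ are at least $ck^{-2}$ apart. The positive measure $\nu$ on $[0,C]$ has mass at most $C$ and infinite support. It has $K$ atoms of well scaled mass that are at least $ck^{-3}$ apart.

**Lemma 4.** Every Cauchy form can be written $G(z)=|Yz|^2$ for a well scaled $K\times K$ matrix $Y$ with the following property. For any ordering of the rows of $Y$, there is a network whose variables include $s^\pm_{ab},y_j,z_a$ and such that:

1. every solution of (2) and $y=Yz$ extends, by a linear map of moderate norm, to a passing vector;
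2. every $s\in\mathbb R^{\mathcal V}$ satisfies (2) and $y=Yz$ up to errors $O^*(\Delta(s))$;
3. $|\mathcal V|=O(k^2)$ depends only on $k$, and on side 2 the $z_a$ lie in distinct tests, at position zero.

*Proof.* *Factorization.* Put
$$\Omega(\xi)=\prod_a(\xi+\alpha_a),\qquad P_z(\xi)=\Omega(\xi)\sum_a\frac{\vartheta_az_a}{\xi+\alpha_a}.$$
Then $\deg P_z<K$ and $P_z(-\alpha_a)=\vartheta_a\Omega'(-\alpha_a)z_a$. Hence the map from $z$ to the coefficients of $P_z$ is well scaled.

Gauss quadrature [13] gives distinct nodes $\zeta_1,\dots,\zeta_K\in[0,C]$ and weights $W_j>0$ such that $\int P\,\Omega^{-2}d\nu=\sum_jW_jP(\zeta_j)$ whenever $\deg P<2K$. Define $(Yz)_j=\sqrt{W_j}\,P_z(\zeta_j)$, so that $G(z)=|Yz|^2$.

Lagrange interpolation at the $K$ atoms of Definition 2 shows that, for $\deg P<K$,
$$\text{each squared coefficient of }P\text{ is }O^*\Big(\int P^2\,\Omega^{-2}d\nu\Big). \tag{3}$$
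Apply this to the monic polynomial $\prod_{i\ne j}(\xi-\zeta_i)$. It follows that $W_j\prod_{i\ne j}(\zeta_j-\zeta_i)^2$ has a moderate inverse. Both $W_j$ and $\prod_{i\ne j}(\zeta_j-\zeta_i)$ are moderate, so both are well scaled. By the Lagrange formula, the Vandermonde matrix of the nodes is well scaled, also after a bounded translation. Hence $Y$ is well scaled.

*The equation $y=Yz$ in terms of moments.* For $1\le a,j\le K$, put $\eta_a=3-\alpha_a$ and $\eta_{K+j}=3+\zeta_j$. These $2K$ points lie in $[1,C]$, and the products $\Pi_i=\prod_{i'\ne i}(\eta_i-\eta_{i'})$ are well scaled. Introduce variables
$$
\mu_a=\frac{\vartheta_a\Omega'(-\alpha_a)}{\Pi_a}z_a,\qquad \mu_{K+j}=\frac{y_j}{\sqrt{W_j}\,\Pi_{K+j}},\qquad \mu'_i=\eta_i^{K-1}\mu_i\quad(i\le2K). \tag{4}
$$
Every polynomial $Q$ of degree at most $2K-2$ satisfies $\sum_iQ(\eta_i)/\Pi_i=0$. Taking $Q(\eta)=\eta^hP_z(\eta-3)$ gives
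$$
\sum_{i=1}^{2K}\mu_i\eta_i^h=\sum_{j=1}^K\frac{y_j-(Yz)_j}{\sqrt{W_j}\,\Pi_{K+j}}\,\eta_{K+j}^h,\qquad0\le h<K. \tag{5}
$$
Thus the sums on the left vanish if $y=Yz$, and $|y-Yz|$ is at most a moderate multiple of their largest absolute value.

On side 1, create two tests of order $k+1=K/2$. One contains the $\mu_i$ at positions $\eta_i$, and the other the $\mu'_i$ at positions $1/\eta_i$. Under (4), their first $K$ moments are the sums (5), listed in opposite orders. Both tests are therefore passed when $y=Yz$. Conversely, their moments with $h\le k+1$ together cover all the sums (5).

*The sums in (2).* All remaining tests have order one. On side 1, for each $a$, group the variables $s^\pm_{ab}$ with a new variable $t_a$. On side 2, for each $b$ and each sign, group the variables $s^\pm_{ab}$ with a new variable $t_b^\pm$. All these positions are zero. When these tests are passed, (2) becomes
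$$2k\,y_a+t_a=0,\qquad2k\,y_{k+b}+t_b^+-t_b^-=0. \tag{6}$$

*The sparse equations.* There are $O(k)$ equations in (4) and (6). Each variable occurs in at most two of them, and $t_b^\pm$ occurs in only one. For each variable $w$ among $t_a,\mu_i,\mu'_i,y_j,z_a$, create a test on side 2 with $w$ at position zero and new variables $w',w''$ at positions $\pm1$. It is passed exactly when $w'=w''=-w/2$.

Rewrite (4) and (6) in terms of these copies and the $t_b^\pm$, using each at most once. For each resulting homogeneous equation, create a test on side 1 whose positions are its coefficients, and add a new slack variable at position zero. Its first moment expresses the equation, and the slack variable allows its zeroth moment to vanish.

Finally, add one variable $s_0$. On each side, create a test with zero positions that contains $s_0$ and all variables not yet used on that side. If the other tests are passed, both new tests are passed when $s_0$ is minus the sum of all other variables.

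This proves 1) and 3). For 2), each equation in (2) and (4) follows from a bounded number of order-one tests with moderate coefficients, so it holds up to $O^*(\Delta)$. The two large tests and (5) then give $|y-Yz|=O^*(\Delta)$. ∎

### C. From Tests to Trajectories

We first describe the optimal motion of a scalar integrator. Let $\mathcal H$ be the $L_2$ space of the measure $q\,dt+M\delta_T$ on $[0,T]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{\mathcal H}$. Let $\mathbf 1_T$ be the indicator of $\{T\}$. Define $(\mathcal Kf)(t)=\langle\min(t,\cdot),f\rangle$. For $w\in H^1([0,T])$ with $w(0)=0$,
$$\int_0^T(\mathcal Kf)'\,\dot w\,dt=\langle f,w\rangle.$$
The operator $\mathcal K$ is compact, self-adjoint, positive and injective. For $\lambda>0$, put $\mathcal R_\lambda=\mathcal K(\mathcal K+\lambda)^{-1}$. The identity above shows that
$$\mathcal R_\lambda f\ \text{ minimizes }\ \lambda\|\dot w\|_2^2+\|w\|_{\mathcal H}^2-2\langle f,w\rangle. \tag{7}$$
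In particular, $\phi_\lambda=\mathcal R_\lambda\mathbf 1_T$ minimizes $\int(\lambda\dot w^2+qw^2)dt+M(w(T)-1)^2$. Explicitly,
$$\phi_\lambda(t)=\frac{M\sinh(t\sqrt{q/\lambda})}{M\sinh(T\sqrt{q/\lambda})+\sqrt{q\lambda}\cosh(T\sqrt{q/\lambda})},$$
so $1-\phi_\lambda(T)\ge c$ for $\lambda\in[1/2,2]$.

The eigenvalue equation for $\mathcal K$ is $-\xi\ddot e=qe$ with $e(0)=0$ and $\xi\dot e(T)=Me(T)$. Its solutions are
$$\xi_j=q/\omega_j^2,\qquad e_j(t)=\frac{\sin\omega_jt}{\sin\omega_jT},\qquad j\ge1,$$
where $\omega_j$ is the root of $\omega\tan\omega T=q/M$ in $\big((j-1)\pi/T,(j-\frac12)\pi/T\big)$. Consequently
$$
cj^{-2}\le\xi_j\le Cj^{-2},\quad \xi_j-\xi_{j+1}\ge cj^{-3},\quad \langle\mathbf 1_T,e_j\rangle=M,\quad M\le\|e_j\|^2_{\mathcal H}\le Cj^2. \tag{8}
$$

Now take a network from Lemma 4. Number the tests on each side $1,2,\dots$, with $z_a$ in test $a$ of side 2, and put $\bar\lambda_a=1+a/k^2$. If variable $\tau$ has position $\eta_\tau$ in test $a$ of side 1, and that test has order $d$, set
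$$\lambda_\tau=\bar\lambda_a+\rho^{2/d}\eta_\tau.$$
Define $\lambda'_\tau$ in the same way from side 2. For large $C_0$ we have $\rho^2|\eta_\tau|^d\le k^{-d}$, so all these numbers are $1+O(1/k)$.

**Lemma 5.** Let $s$ be moderate, and let $U$ be either of the functions
$$\Big(\sum_\tau s_\tau\phi_{\lambda_\tau},\ \sum_\tau s_\tau\phi_{\lambda'_\tau}\Big),\qquad\sum_\tau s_\tau\big(e^{\lambda_\tau t}-e^{-\lambda'_\tau t}\big).$$
If $s$ passes, then $\|U\|_2=O^*(\rho^4)$. In all cases, $\Delta(s)=O^*(\rho^{-2}\|U\|_2+\rho^2)$.

*Proof.* We use the following interpolation estimate. Let $\Phi$ be a rational function, bounded at infinity, whose poles lie among the $\pm\bar\lambda_a$ and have total multiplicity at most $\bar d=O(k)$. Suppose that $|\Phi|\le\delta$ at $\bar d+1$ complex points of modulus $O(k)$ that are at least $ck^{-3}$ apart. Then $|\Phi|=O^*(\delta)$ on the circles of radius $1/(2k^2)$ around the $\pm\bar\lambda_a$. Indeed, with a monic denominator, Lagrange interpolation bounds the coefficients of the numerator by $O^*(\delta)$. On these circles the denominator has modulus at least $(2k^2)^{-\bar d}$.

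*First function.* Consider either component. In test $a$, of order $d_a$, expand $(\mathcal K+\lambda)^{-1}$ around $\bar\lambda_a$ to $2d_a$ terms. The remainder in $\mathcal R_\lambda$ has norm at most $|\lambda-\bar\lambda_a|^{2d_a}=O^*(\rho^4)$. The component therefore equals $U_0+O^*(\rho^4)$, where
$$U_0=\mathcal K\Psi(\mathcal K)\mathbf 1_T,\qquad\Psi(\xi)=\sum_a\sum_{h<2d_a}\frac{(-1)^h\rho^{2h/d_a}\,\mathsf m_{a,h}}{(\xi+\bar\lambda_a)^{h+1}},$$
and $\mathsf m_{a,h}$ are the moments of test $a$. If $s$ passes, then $U_0=0$. In general,
$$M\xi_j\Psi(\xi_j)=\langle U_0,e_j\rangle=q\int_0^TU_0e_j\,dt+MU_0(T).$$
Hence $\Phi(\xi)=\xi\Psi(\xi)-U_0(T)$ satisfies $|\Phi(\xi_j)|\le Cj\|U_0\|_2$. By (8), the interpolation estimate applies. At each $-\bar\lambda_a$, the functions $\Phi(\xi)/\xi$ and $\Psi$ have the same principal part, so Cauchy's formula gives
$$\rho^{2h/d_a}|\mathsf m_{a,h}|=O^*(\|U_0\|_2). \tag{9}$$
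For $h\le d_a$ the factor on the left is at least $\rho^2$, which proves the claim.

*Second function.* Taylor expansion gives $U=U_0+O^*(\rho^4)$. Here $U_0$ is a combination of the functions $t^he^{\pm\bar\lambda_at}/h!$ with $h<2d_a$, one sign for each side. Its coefficients have modulus $\rho^{2h/d_a}|\mathsf m_{a,h}|$, so again $U_0=0$ if $s$ passes.

Let $\Psi$ and $\Psi_T$ be the Laplace transforms of $U_0$ and $U_0(T+\cdot)$. They are rational, with a common denominator of degree $O(k)$, and
$$\int_0^TU_0(t)e^{-\xi t}dt=\Psi(\xi)-e^{-\xi T}\Psi_T(\xi).$$
Take $\xi=\mathrm i\pi j/T$. Apply the interpolation estimate to $\Psi-\Psi_T$ using even $j$, and to $\Psi+\Psi_T$ using odd $j$. This bounds $\Psi$ on the circles by $O^*(\|U_0\|_2)$, and Cauchy's formula again gives (9). ∎

### D. The Cost of a Profile

From now on $x_i^0=0$, $r_i=1$ and the destinations are $\pm p$. A profile is a vector of signs $\sigma_i$. Let $\hat u_i,\hat x_i$ minimize the private cost with destination $p$ and terminal weight $M$, and let $J_0$ be the average of the minimum values. By symmetry, the minimizer for $-p$ is $-\hat u_i$, with the same value. Define
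$$
E(v)=\min_{\tilde u}\Big\{\frac1N\sum_i\big(\|\tilde u_i\|_2^2+q\|w_i\|_2^2+M|w_i(T)|^2\big)+q\int_0^T(v+\bar w)^TL(v+\bar w)\,dt\Big\}, \tag{10}
$$
where $\dot w_i=A_iw_i+B_i\tilde u_i$, $w_i(0)=0$ and $\bar w=\frac1N\sum_iw_i$.

Since $L\succeq-I$, the part of (10) that is quadratic in $\tilde u$ is at least $\|\tilde u\|^2:=\frac1N\sum_i\|\tilde u_i\|_2^2$. Thus $E$ is a quadratic form with $|E(v)|\le C\|v\|_2^2$. By uniqueness of the minimizer, it depends only on the proportions of the different pairs $(A_i,B_i)$.

**Lemma 6.** Suppose that $A_i,B_i,p$ have norm at most 2 and that $|\hat x_i(T)-p|\ge c$. Give agent $i$ the terminal weights
$$M_{i,\pm}=M\pm\frac{2\beta_i}{|\hat x_i(T)-p|^2},$$
where $\beta=\max_i|\beta_i|$ is sufficiently small. With $\bar v=\frac1N\sum_i\sigma_i\hat x_i$, the cost of profile $\sigma$ is
$$J(\sigma)=J_0+\frac1N\sum_i\beta_i\sigma_i+\frac12E(\bar v)+O\big(\beta^2+\beta\|\bar v\|_2\big).$$

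*Proof.* Write $u_i=\sigma_i\hat u_i+\tilde u_i$. With all weights equal to $M$, the cost is $J_0$ plus half the expression minimized in (10), at $v=\bar v$. The change of weights adds
$$\frac1N\sum_i\beta_i\sigma_i\frac{|\sigma_i(\hat x_i(T)-p)+w_i(T)|^2}{|\hat x_i(T)-p|^2}=\frac1N\sum_i\beta_i\sigma_i+O\big(\beta\|\tilde u\|+\beta\|\tilde u\|^2\big).$$
With or without this change, the cost is uniformly strongly convex in $\tilde u$, and its gradient at zero has norm $O(\beta+\|\bar v\|_2)$. Both minimizers therefore have norm $O(\beta+\|\bar v\|_2)$, which is $O(1)$. Evaluating each cost at the other minimizer gives the result. ∎

### E. Two Families of Agents

We now associate one type of agent with each variable of a network.

**Lemma 7.** Under Assumption 2, there are a matrix $Y$ and a network as in Lemma 4, both independent of $\rho$, with the following property. There are $\gamma\in\{\rho^3,\rho^{17}\}$, a vector $p$ and matrices $(A_\tau,B_\tau)_{\tau\in\mathcal V}$, all of norm at most 2, with $B_\tau$ invertible and $|\hat x_\tau(T)-p|\ge c$. When these types occur in equal proportions, the function $v=\sum_\tau s_\tau\hat x_\tau$ satisfies the following for moderate $s$.

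1. We have $c\|v\|_2^2\le E(v)+O^*(\gamma^2)$.
2. If $\|v\|_2=O^*(\gamma)$, then $\Delta(s)=O^*(\rho)$ and $E(v)\ge-\gamma^2\big(|Yz|^2+O^*(\rho)\big)$.
3. Any moderate $y_1,\dots,y_{2k}$ can be completed to a moderate $y\in\mathbb R^K$ such that, if $s$ passes and has this $y$, then $\|v\|_2=O^*(\gamma)$ and $E(v)=-\gamma^2\big(|y|^2+O^*(\rho)\big)$.

If $L$ has at least two positive eigenvalues, one can take $A_\tau=0$ and $\|B_\tau-I\|=O(1/k)$.

*Proof.* Work in orthonormal coordinates in which $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$. On the coordinates not mentioned below, use zero drift, identity input matrix and zero destination. They decouple and contribute nothing.

*Nearly identical integrators.* Suppose that $\ell_1,\ell_2>0>\ell_3$. Set $\gamma=\rho^3$ and
$$p=(1,1,\gamma),\qquad A_\tau=0,\qquad B_\tau=\operatorname{diag}(\lambda_\tau,\lambda'_\tau,\lambda''_\tau)^{-1/2},$$
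where $\lambda''_\tau=\bar\lambda_a$ for the variable $z_a$ and $\lambda''_\tau=1$ for all other variables. Then $\hat x_\tau=(\phi_{\lambda_\tau},\phi_{\lambda'_\tau},\gamma\phi_{\lambda''_\tau})$. The pair $(v_1,v_2)$ is the first function in Lemma 5, and
$$v_3=\gamma\Big(v_z+\phi_1\sum_\tau s_\tau\Big),\qquad v_z=\frac{\mathcal K}{\mathcal K+1}\sum_{a=1}^K\frac{(1-\bar\lambda_a)z_a}{\mathcal K+\bar\lambda_a}\,\mathbf 1_T. \tag{11}$$
Summing the zeroth moments on one side gives $\sum_\tau s_\tau=O^*(\Delta(s))$.

The form splits as $E(v)=E_1(v_1)+E_2(v_2)+E_3(v_3)$. For $j=1,2$, Jensen's inequality and the choice $\tilde u=0$ give
$$\frac{q\ell_j}{1+\ell_j}\|v_j\|_2^2\le E_j(v_j)\le q\ell_j\|v_j\|_2^2. \tag{12}$$

For $E_3(f)$, write the interaction term of (10) as
$$\ell_3\|f+\bar w\|_{\mathcal H}^2+|\ell_3|\,M\,(f+\bar w)(T)^2.$$
If the last term is dropped, the problem remains strictly convex, because $\ell_3\ge-1$. By (7), its minimizer satisfies $w_\tau=|\ell_3|\mathcal R_{\lambda''_\tau}(f+\bar w)$. Averaging gives $|\ell_3|(f+\bar w)=H(\mathcal K)f$, where
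$$H(\xi)=|\ell_3|\Big(1-\frac{|\ell_3|}{|\mathcal V|}\sum_\tau\frac{\xi}{\xi+\lambda''_\tau}\Big)^{-1}\in[c,C]\qquad(0\le\xi\le\xi_1).$$
The minimum value is $\ell_3\langle f,f+\bar w\rangle$. Restoring the nonnegative term, we obtain
$$E_3(f)\ge-\langle f,H(\mathcal K)f\rangle,\quad\text{with equality if }\langle\mathbf 1_T,H(\mathcal K)f\rangle=0. \tag{13}$$

By (8) and (11), $G(z)=\langle v_z,H(\mathcal K)v_z\rangle$ is a Cauchy form, with $\alpha_a=\bar\lambda_a$, $\vartheta_a=1-\bar\lambda_a$ and
$$\nu=\sum_j\frac{M^2\xi_j^2H(\xi_j)}{\|e_j\|_{\mathcal H}^2(\xi_j+1)^2}\,\delta_{\xi_j}.$$
We take the network of Lemma 4 for this form. There is no circularity: $H$ depends on the network only through $|\mathcal V|$, which is determined by $k$.

Since $\|v_3\|_2=O^*(\gamma)$, (12) gives 1). If $\|v\|_2=O^*(\rho^3)$, Lemma 5 gives $\Delta=O^*(\rho)$, and (11)–(13) give 2).

For 3), write $\langle\mathbf 1_T,H(\mathcal K)v_z\rangle=\mathsf b^TYz$. When $z$ is the first unit vector, all terms in the eigenfunction expansion of the left side are negative, and the first has modulus at least $c/k^2$. Hence $|\mathsf b|$ is well scaled. Order the rows of $Y$ so that $|\mathsf b_K|\ge\frac12\max_j|\mathsf b_j|$. Set $y_{K-1}=0$ and choose $y_K$ so that $\mathsf b^Ty=0$. The resulting $y$ is moderate. A passing vector has $y=Yz$ and $\sum_\tau s_\tau=0$, so (13) gives $E_3(v_3)=-\gamma^2|y|^2$. Lemma 5 gives $\|(v_1,v_2)\|_2=O^*(\gamma\rho)$, which completes 3).

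*Any indefinite coupling.* Suppose that $\ell_1>0>\ell_2$. Set $\gamma=\rho^{17}$, $p=(0,1)$ and $A_\tau=\operatorname{diag}(\lambda_\tau,\lambda'_\tau)$. Let $\gamma_\tau=\rho^3$ for the variables $z_a$, and $\gamma_\tau=\rho^4$ otherwise. Put $B_\tau=(\rho^{14}\Sigma_\tau)^{1/2}$, where the symmetric matrix $\Sigma_\tau$ has entries
$$\Sigma_{11}=\rho^{-5},\qquad\Sigma_{12}=\frac{(\lambda_\tau+\lambda'_\tau)e^{-\lambda'_\tau T}}M,\qquad\Sigma_{22}=\frac{\gamma_\tau\lambda'_\tau e^{-\lambda'_\tau T}}M.$$
It is positive definite for small $\rho$, and $\|B_\tau\|^2=O(\rho^9)$ on these two coordinates.

The private optimality conditions are
$$\dot{\hat x}=A_\tau\hat x-B_\tau B_\tau^T\psi,\qquad\dot\psi=-A_\tau\psi-q\hat x,\qquad\psi(T)=M(\hat x(T)-p).$$
As in Lemma 1, $\psi$ is bounded. Hence $\hat x=O(\rho^9)$, and then $\psi(t)=-Me^{A_\tau(T-t)}p+O(\rho^9)$. Integrating the state equation gives, uniformly in $t$,
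$$\hat x_\tau(t)=\rho^{14}\big(e^{\lambda_\tau t}-e^{-\lambda'_\tau t},\ \gamma_\tau\sinh\lambda'_\tau t\big)+O(\rho^{18}).$$
Recall that $\lambda'_\tau=\bar\lambda_a$ for the variable $z_a$. With $U$ the second function in Lemma 5, we get
$$v_1=\rho^{14}\big(U+O^*(\rho^4)\big),\qquad v_2=\gamma\Big(\sum_az_a\sinh\bar\lambda_at+O^*(\rho)\Big). \tag{14}$$
The term of (10) that is linear in $\tilde u$ is $O(\rho^{9/2}\|v\|_2\|\tilde u\|)$. Therefore
$$E(v)=q\ell_1\|v_1\|_2^2+q\ell_2\|v_2\|_2^2+O(\rho^9\|v\|_2^2). \tag{15}$$

Let $G(z)=q|\ell_2|\,\|\sum_az_a\sinh\bar\lambda_at\|_2^2$. For $\tilde\omega_j=(j-\frac12)\pi/T$,
$$\int_0^T\sinh(\lambda t)\sin(\tilde\omega_jt)\,dt=(-1)^{j-1}\frac{\lambda\cosh\lambda T}{\lambda^2+\tilde\omega_j^2}.$$
By Parseval's identity, $G$ is a Cauchy form with
$$\alpha_a=\bar\lambda_a^{-2},\qquad\vartheta_a=\frac{\cosh\bar\lambda_aT}{\bar\lambda_a},\qquad\nu=\frac{2q|\ell_2|}T\sum_j\tilde\omega_j^{-4}\,\delta_{\tilde\omega_j^{-2}}.$$
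Take the network of Lemma 4 for this form. By (14),
$$q\ell_2\|v_2\|_2^2=-\gamma^2\big(|Yz|^2+O^*(\rho)\big),$$
so (15) gives 1). If $\|v\|_2=O^*(\gamma)$, then $\|U\|_2=O^*(\rho^3)$, and Lemma 5 and (15) give 2). If $s$ passes, then $\|v_1\|_2=O^*(\gamma\rho)$, which gives 3) with $y_{K-1}=y_K=0$. ∎

### F. Hardness of the Asymptotic Social Optimum

**Assumption 3 (ETH).** There is $c_0>0$ such that no deterministic algorithm decides 3-SAT with $\mathsf n$ variables in time $O(2^{c_0\mathsf n})$.

By [14], this implies the same statement, with another constant, for 3-colorability of graphs with $\mathsf n$ vertices. We can now prove the main result.

**Theorem 8.** Under Assumptions 2 and 3, for every rational $M>0$ there is $c>0$ such that no deterministic algorithm computes $V_\infty$ within $\epsilon$ in time
$$|\mathcal P|^{O(1)}\exp\Big(c\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$
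For any fixed $\delta>0$, this holds even for populations that satisfy Assumption 1 with $\Gamma=2\max(M,1/M)$ and have
$$p_2=-p_1,\qquad x_i^0=0,\qquad r_i=1,\qquad\det B_i\ne0,\qquad|M_{ij}-M|\le\delta.$$
If $L$ has at least two positive eigenvalues, one may further require $A_i=0$ and $\|B_i-I\|\le\delta$.

*Proof.* *The population.* Take the functions $f_\tau$ of Lemma 3 and the network and types of Lemma 7. Put $f_\tau=0$ for the additional variables of the network. By Lemmas 3, 4 and 7, a 3-coloring yields a moderate passing vector that has $F=0$ and satisfies the conclusion of Lemma 7(3). Choose an integer $S=k^{O(k)}$, independent of the graph and of $\rho$, that bounds the entries of all these vectors. Set
$$N_0=\frac1{\gamma\rho},\qquad N=N_0|\mathcal V|,\qquad\kappa=\frac{\gamma^2}{2(2k+1)S^2|\mathcal V|^2},\qquad\epsilon=\frac\kappa{250}.$$
Let $S_i=S(2i/N_0-1)$ for $0\le i\le N_0$. Create $N_0$ agents of each type $\tau$. Give the $i$-th of them the terminal weights of Lemma 6 with
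$$\beta_{\tau,i}=\frac{\kappa N}2\big(f_\tau(S_i)-f_\tau(S_{i-1})\big)=O^*(\kappa).$$
For large $C_0$ and $k$, the data obey the restrictions in the theorem.

*The cost of a profile.* Consider any profile with any number of copies of this population. Let $s_\tau\in[-S,S]$ be $S$ times the average sign of type $\tau$. Then $\bar v=v/(S|\mathcal V|)$ in the notation of Lemmas 6 and 7.

By convexity, $\beta_{\tau,i}$ is nondecreasing in $i$. For given $s_\tau$, the contribution of type $\tau$ to the linear term in Lemma 6 is therefore smallest when the positive signs go to the lowest indices. This smallest value is
$$\kappa\Big(\tilde f_\tau(s_\tau)-\tfrac12\big(f_\tau(S)+f_\tau(-S)\big)\Big),$$
where $\tilde f_\tau\ge f_\tau$ is the piecewise linear interpolant of $f_\tau$ at the $S_i$. Put $J_*=J_0-\frac\kappa2\sum_\tau(f_\tau(S)+f_\tau(-S))$. Lemma 6 gives
$$
\frac{J(\sigma)-J_*}\kappa\ \ge\ \sum_\tau f_\tau(s_\tau)+(2k+1)\frac{E(v)}{\gamma^2}-O^*(\gamma^2+\|v\|_2). \tag{16}
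$$
Equality holds, up to the same error, when every $s_\tau$ is a grid point and the positive signs go to the lowest indices.

*Colorable graphs.* Round the passing vector given by a coloring to the grid. This changes $s$ and $v$ by $O^*(\gamma\rho)$. Since $\|v\|_2=O^*(\gamma)$ and $E$ is a bounded quadratic form, it changes $E(v)$ by $O^*(\gamma^2\rho)$. Lemma 7(3), the equality case of (16) and $F=0$ give a profile of cost $J_*+\kappa\,O^*(\rho)$. For large $C_0$,
$$V_\infty\le V_1\le J_*+\epsilon. \tag{17}$$

*Graphs that are not colorable.* Suppose that a profile, with any number of copies, has $J(\sigma)\le J_*+\kappa$. Since $f_\tau\ge0$ and $\|v\|_2$ is moderate, (16) gives $E(v)\le O^*(\gamma^2)$. Lemma 7(1) then gives $\|v\|_2=O^*(\gamma)$. By Lemmas 7(2) and 4(2), the equations (2) and $y=Yz$ hold up to $O^*(\rho)$, and (16) becomes
$$J(\sigma)\ge J_*+\kappa\big(F-O^*(\rho)\big). \tag{18}$$
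Adjusting $y$ so that (2) holds exactly changes $F$ by $O^*(\rho)$. Hence $F\ge1/25-O^*(\rho)$ by Lemma 3. For large $C_0$, every profile thus costs at least $J_*+9\epsilon$, whatever the number of copies. Therefore
$$V_\infty\ge J_*+9\epsilon. \tag{19}$$

*Rational data.* All numbers in the construction can be computed to any prescribed accuracy $k^{-O(k)}$ in time $k^{O(k)}$, as follows.

- The $\omega_j$ are found by bisection.
- The moments of $\Omega^{-2}\nu$ and the functional defining $\mathsf b$ are series with terms $O^*(j^{-2})$, so $k^{O(k)}$ terms suffice.
- The Gauss nodes are the eigenvalues of the symmetric matrix $\mathsf H_0^{-1/2}\mathsf H_1\mathsf H_0^{-1/2}$, where $(\mathsf H_h)_{ij}=\int\xi^{i+j+h}\Omega^{-2}d\nu$ for $0\le i,j<K$. The matrix $\mathsf H_0$ is well scaled by (3). The weights solve a well scaled Vandermonde system.
- The rows of $Y$ can be ordered from approximate values, because $|\mathsf b|$ is well scaled and we allowed a factor of two.
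- The remaining quantities come from elementary functions, a fixed eigenbasis of $L$ and LQR problems of fixed dimension with bounded data.

By Lemma 1(3), we may round the data to rationals, preserving the stated restrictions, so that each profile's cost changes by at most $\epsilon$. We also compute $J_*$ within $\epsilon$. By (17) and (19), an $\epsilon$-approximation of $V_\infty$ exceeds the computed $J_*$ by at most $4\epsilon$ for colorable graphs, and by at least $6\epsilon$ otherwise.

*Running time.* The population has bit length $k^{O(k)}$, and $\log(1/\epsilon)=\Theta(k\log k)$. The graph has $\mathsf n=\Theta(k^2\log k)$ vertices. Thus the construction takes time $2^{o(\mathsf n)}$, and $\Lambda(\epsilon)\le C\mathsf n$. An algorithm as in the theorem would decide 3-colorability in time $\exp(cC\mathsf n+o(\mathsf n))$. For small $c$ this contradicts Assumption 3. ∎

**Remark 1 (Finite populations and strategies).** The estimates hold for every number of copies, so the same lower bound applies to $V_1$. It also applies to finding an $\epsilon$-optimal profile. For a colorable graph, such a profile costs at most $J_*+4\epsilon$ under the unrounded data. By (18) it gives a solution of (2) with $F<1/25$, from which the proof of Lemma 3 recovers a coloring.

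**Remark 2 (The other assumptions of [1]).** Besides $L\succeq0$, Theorems 6 and 9 of [1] ask for bounded second moments and for an initial distribution that is independent of the parameters and gives no mass to quadric surfaces. These conditions do not remove the difficulty. Draw the initial states independently and uniformly from the ball of radius $c\epsilon$ around the origin. The conditions then hold. For small $c$, Lemma 1(3) shows that every profile's cost moves by at most $\epsilon/2$, so the gap remains.

## V. Conclusion

For a fixed collective choice model with bounded data, two destinations, fully actuated agents and indefinite coupling, computing the asymptotic optimal social cost has complexity $\exp(\Theta(\Lambda(\epsilon)))$ in the accuracy, assuming ETH. The mean field limit removes the dependence on the population size, but it does not give an approximation scheme polynomial in $1/\epsilon$ for any such coupling.

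The lower bound is a worst-case statement. Its populations have concentrated initial states, and it says nothing about a fixed smooth initial distribution or about negative semidefinite $L$. When $L$ has a single positive eigenvalue, our actuators weaken as $\epsilon\to0$. We do not know whether nearly identical, uniformly controllable agents suffice in that case.
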